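# Product and extrapolation formulae for distributions of runs in Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takahashi gave a unified formula for the distributions of run statistics in $n$ i.i.d. binary trials. It has one summation index for each parameter of the statistic. We give two formulae for a larger family of statistics, in a fixed Markov chain of any order on a finite alphabet. Our bounds on their length and bit complexity do not depend on the statistic.

The first formula is exact and extracts the distribution from a product of $O(\log n)$ factors. The second assumes positive transition probabilities. It is a single sum of $O(b+\log n)$ terms that extrapolates from two sample sizes of order $b+\log n$ to the larger sample size $n$, with error at most $2^{-b}$. The error can be made relative if the mean exceeds a constant and the value differs from the mean by at most a small fixed fraction of it.

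For a chain with rational probabilities, the first formula gives the probabilities of $0,\dots,t$ in $O(nt\log^3 n)$ bit operations, which is optimal in the worst case up to the logarithmic factor. The second gives one probability in $\tilde O((b+\log n)^2)$ bit operations.

Mathematics Subject Classification: 05A15, 62E15, 60J10, 68W30

## 1 Introduction

We study statistics that count runs in a random word $X_1^n=X_1\cdots X_n$, where a *run* is a maximal block of zeros. Their distributions are used in tests of randomness, in reliability, and in sequence analysis [3, 8, 16]. The usual statistics are the following.

(i) $E_{n,m}$ counts the runs of length exactly $m$ [16].

(ii) $G_{n,m}$ counts the runs of length at least $m$ [10].

(iii) $N_{n,m,\mu}$ counts blocks $0^m$, where successive blocks may share $\mu$ letters [2]. The cases $\mu=0$ and $\mu=m-1$ are the counts of Feller [8] and Ling [15].

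(iv) The longest run and the waiting time for $0^m$ have distributions determined by the probabilities $P(G_{n,m}=0)$.

(v) $D_{n,(m_1,\dots,m_h)}$ counts a run of length $\ell$ once for each threshold $m_i\le \ell$, where $1\le m_1<\dots<m_h$ [21]. This family contains (ii) and (iii).

The main theorem of Takahashi [21] gives explicit formulae for (i)–(v) in i.i.d. binary trials. The formula for (v) is an $h$-fold alternating sum. For the probabilities of $0,\dots,t$, the number of index vectors is bounded there by $O(nt^{h-1})$ for fixed $h$, and by $ne^{O(\sqrt t)}$ in general.

Other methods start from a generating function [9, 13] or from a Markov chain imbedding [10]. Suppose that the automaton recognizing the counted runs has $L$ states. For general thresholds $L$ is of order $m_h$, which may be of order $n$.

- The direct recursion takes $O(Lnt)$ arithmetic operations [18].
- Ribeca and Raineri [19] use matrix powering with fast convolution.
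- Nuel and Dumas [18] extract coefficients of the rational generating function. With fast methods for recurrences [5], this takes $Lt$ arithmetic operations up to logarithmic factors. In exact arithmetic the operands have of order $n$ bits. The resulting bound is $\tilde O(Lnt)$ bit operations, which is $\tilde O(n^2t)$ for general thresholds.
- For a fixed rational generating function, Bostan, Neiger and Yurkevich [6] obtain the whole distribution in $O(n)$ arithmetic operations.

Here $\tilde O(y)$ means $O(y\log^C y)$ for a constant $C$. For a fixed statistic and $t$ near its mean, each of these costs grows as a power of $n$.

In this paper we give two formulae for a family containing (i)–(v), in Markov chains of any order (Theorem 3.3). Write $D_n$ for the statistic and $\varphi_n(u)=\mathbb E\,u^{D_n}$. The first formula is an exact product formula. The second is an approximation with a proved error bound, and it requires positive transition probabilities. It has the form

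$$P(D_n=t)\approx\frac1T\sum_{j\in J}u_j^{-t}\,\varphi_N(u_j)\left(\frac{\varphi_{N+1}(u_j)}{\varphi_N(u_j)}\right)^{n-N},$$

where the $u_j$ are among $T$ equally spaced points on a circle. For an error of $2^{-b}$, both $N$ and $|J|$ are $O(b+\log n)$, whatever $t$, $h$ and the thresholds are.

For a fixed chain with rational probabilities, this has the following consequences.

- The exact probabilities of $0,\dots,t$ take $O(nt\log^3n)$ bit operations. The factor $L$ disappears, and the bound matches the worst-case length of the output up to the logarithmic factor.
- If the transition probabilities are positive, $P(D_n=t)$ and $P(D_n\le t)$ can be found within $2^{-b}$ in $\tilde O((b+\log n)^2)$ bit operations, for every $t$.
- Under the same assumption and at the same cost, $P(D_n=t)$ can be found with relative error $2^{-b}$, provided that $\mathbb ED_n$ exceeds a constant and $|t-\mathbb ED_n|\le c\,\mathbb ED_n$ for a small constant $c$.

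The constants depend on the chain, and we do not evaluate them.

Several ingredients are known. The identity behind the product formula is Graeffe's root squaring, as used by Schönhage [20] and by Bostan and Mori [5]. Kinoshita and Li [14] observed that in this iteration the halving of one degree can pay for the doubling of another. After a rescaling, we apply their observation to the lengths of the coefficients.

Estimating a dominant root by a ratio of consecutive terms is Bernoulli's method, and Naus [17] used a similar extrapolation for scan statistics. Inversion on a circle is treated in [1], and dominant-pole and saddle-point estimates for a fixed generating function in [9, Chapters VIII and IX]. The main work here is to obtain estimates that hold uniformly over all the statistics.

Section 2 proves the uniform estimates for generating functions. Section 3 proves the two formulae. Section 4 gives the algorithms and their complexity, and Section 5 gives two lower bounds.

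## 2 Generating functions of runs

Let $\mathcal A$ be a finite alphabet containing $0$ and $1$. Let $X_1,X_2,\dots$ be a homogeneous Markov chain of order $r\ge1$ on $\mathcal A$, with an arbitrary law for $X_1^r$. This includes i.i.d. trials. Set $p=P(0\mid 0^r)$.

The chain is called *positive* if $P(a\mid w)>0$ for all $a\in\mathcal A$ and $w\in\mathcal A^r$. In that case $0<p<1$. Throughout, $c$, $C$ and the implied constants are positive, may change from line to line, and **depend only on the chain**.

**Definition 2.1.** A *score* is a function $f:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ such that, for some $m\ge1$,
$$f(m)=1\quad\text{and}\quad f(\ell)\le\max\{0,\ell-m+1\}\ \text{ for all }\ell .$$
For a word $w$, let $D(w)$ be the sum of $f(\ell)$ over the runs of $w$, where $\ell$ is the length of the run. Set
$$D_n=D(X_1^n),\qquad \varphi_n(u)=\mathbb E\,u^{D_n},\qquad F(z,u)=\sum_{n\ge0}\varphi_n(u)z^n .$$

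**Example 2.2.** The score $f(\ell)=|\{i: m_i\le\ell\}|$ gives $D_{n,(m_1,\dots,m_h)}$, with $m=m_1$. The indicator of $\{m\}$ gives $E_{n,m}$. The word $0010000010001$ has runs of lengths $2,5,3$. On this word $E_{13,2}=1$, $G_{13,2}=3$, $N_{13,2,0}=4$ and $N_{13,2,1}=7$.

Two properties follow from the definition.

(D1) If $w$ ends with a nonzero letter, then $D(ww')=D(w)+D(w')$.

(D2) $D(w)$ is at most the number of positions of $w$ at which a block $0^m$ ends. In particular $D(w)\le|w|$.

We use two representations of $F$. For the first, take the words of length at most $r$ as states, and let $d$ be their number. The state after $k$ letters consists of the last $\min\{k,r\}$ of them. Let $W_a$ be the matrix of the probabilities of the transitions that read $a$. An undefined conditional law is taken to be uniform. If $\mathbf e$ is the row vector indicating the empty word, then
$$P(X_1^n=a_1\cdots a_n)=\mathbf eW_{a_1}\cdots W_{a_n}\mathbf 1.$$
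Reading $r$ zeros leads to the state $0^r$, so
$$W_0^{r+1}=pW_0^r. \tag{1}$$
Set $W'=\sum_{a\ne0}W_a$ and
$$A=\sum_{\ell\ge0}z^\ell u^{f(\ell)}W_0^\ell,\qquad Q=\det(I-zAW'),\qquad R=\mathbf e\,\operatorname{adj}(I-zAW')\,A\,\mathbf 1. \tag{2}$$

**Lemma 2.3.** $F=R/Q$ and $Q(0,u)=1$.

Proof) Every word is uniquely of the form $0^{\ell_0}a_10^{\ell_1}\cdots a_k0^{\ell_k}$ with $a_i\ne0$ and $\ell_i\ge0$. Its score is $\sum f(\ell_i)$. Hence $F=\sum_k\mathbf e(zAW')^kA\mathbf 1=\mathbf e(I-zAW')^{-1}A\mathbf 1$. ∎

For the second representation, let the chain be positive. Call $k\ge r$ a *renewal* if the last $r$ letters of $X_1^k$ are $1^r$. Let $P_*$ and $\mathbb E_*$ refer to the letters that follow a renewal. Let $\tau\ge1$ be the time to the next renewal, and let $Y$ be the score of these $\tau$ letters. Set
$$V(z,u)=1-\mathbb E_*\,z^\tau u^Y,\qquad \beta=\mathbb E_*\tau\ge1 .$$

**Lemma 2.4.** For a positive chain there is $\gamma>0$ such that the following hold for every score.

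1. $F=U/V$, where $U$ and $V$ are analytic and bounded by $C$ for $|z|,|u|<e^\gamma$.
2. $\mathbb E_*[e^{\gamma Y};\,Y>0]\le Cp^m$.
3. $\mathbb ED_n\le np^{m-r}$.

Proof) Given any history, a renewal occurs within $2r$ steps with probability at least $c$. So there is $\gamma>0$ such that, given any history, the time to the next renewal exceeds $k$ with probability at most $Ce^{-3\gamma k}$.

Let $\tau_0$ be the first renewal. Cutting the word at the renewals and using (D1), we obtain $F=F_0+F_1F_2/V$, where
$$F_0=\sum_kz^k\,\mathbb E[u^{D_k};\tau_0>k],\qquad F_1=\mathbb E\,z^{\tau_0}u^{D_{\tau_0}},\qquad F_2=\sum_kz^k\,\mathbb E_*[u^{D_k};\tau>k].$$
By (D2), $|z^ku^{D_k}|\le e^{2\gamma k}$ for $|z|,|u|<e^\gamma$. This proves part 1 with $U=F_0V+F_1F_2$.

Given any history, the next $m$ letters are all zeros with probability at most $p^{m-r}$. With (D2) this gives part 3. It also gives
$$P_*(Y>0)\le\sum_{k\ge0}P_*(\tau>k)\,p^{m-r}\le Cp^m .$$
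On $\{Y>0\}$, let $\sigma<\tau$ be the first time at which a block $0^m$ ends. By (D2), $Y\le\tau-\sigma+1$. The conditional expectation of $e^{\gamma(\tau-\sigma+1)}$ given the first $\sigma$ letters is at most $C$. Part 2 follows. ∎

The next theorem shows that $\varphi_k(u)$ is close to a single geometric sequence in $k$. The error decays at a rate that does not depend on the score.

**Theorem 2.5.** For a positive chain there is $\delta>0$ with the following property. For every score there are functions $\psi$ and $a$, analytic on $|s|\le3\delta$ and real for real $s$, such that the following hold for all $k\ge0$.

1. For $|s|\le3\delta$ we have $|\psi(s)|\le C|s|p^m$, $|a(s)-1|\le\frac12$, and
$$\varphi_k(e^s)\,e^{-k\psi(s)}=a(s)+O(e^{-ck}). \tag{3}$$
2. Let $x\in[-\delta,\delta]$ and $\theta\in[-\pi,\pi]$, and set $\chi_k(\theta)=\varphi_k(e^{x+i\theta})e^{-k\psi(x)}$. There are complex numbers $g$ and $\xi$, independent of $k$, such that
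$$\chi_k(\theta)=g\,\xi^k+O(e^{-ck}),\qquad |g|\le C,\qquad c\le|\xi|\le\exp(-cp^m\theta^2). \tag{4}$$
3. $\psi''(x)\ge cp^m$ for $x\in[-\delta,\delta]$.

Proof) By Lemma 2.4 and Cauchy's estimates, the first and second derivatives of $V$ are bounded by $C$ for $|z|,|u|\le e^{\gamma/2}$. Choose a constant $0<\rho\le\frac12$ with $1+\rho\le e^{\gamma/2}$ such that, for $|u|\le e^{\gamma/2}$, the function $V_z(\cdot,u)$ varies by at most $\frac14$ on the disc $\Delta=\{|z-1|\le\rho\}$.

*Step 1: the points where $V$ is small.* For $|z|,|u|\le1$,
$$|V|\ge\operatorname{Re}V\ge\tfrac12\,\mathbb E_*|1-z^\tau u^Y|^2 .$$
The event $\{\tau=1,\ Y=0\}$ has probability $P(1\mid1^r)>0$, so $|z-1|\le C|V|^{1/2}$. The Cauchy–Schwarz inequality gives
$$|zV_z+\beta|=|\mathbb E_*\,\tau(1-z^\tau u^Y)|\le C|V|^{1/2}.$$
Hence $|z-1|+|V_z+\beta|\le C|V|^{1/2}$ for $|z|,|u|\le1$.

Now let $|z|,|u|\le1+\varepsilon$ and $|V(z,u)|\le\varepsilon$. Moving $z$ and $u$ by at most $\varepsilon$ into the closed unit disc, we obtain $|z-1|+|V_z+\beta|\le C\sqrt\varepsilon$. We may therefore fix a constant $0<\varepsilon\le\rho/4$ such that
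$$|z|,|u|\le1+\varepsilon,\ \ |V(z,u)|\le\varepsilon\quad\Longrightarrow\quad|z-1|\le\rho/2,\ \ |V_z(z,u)+\beta|\le\tfrac14. \tag{5}$$

*Step 2: at most one pole.* Fix $u$ with $|u|\le1+\varepsilon$, and set $\eta=\log(1+\varepsilon/2)$. If $|V(\cdot,u)|>\varepsilon$ on the disc $|z|\le1+\varepsilon$, then Cauchy's estimate gives $\varphi_k(u)=O(e^{-\eta k})$.

Otherwise $|V(z_0,u)|\le\varepsilon$ at some point $z_0$ of that disc. By (5), $|V_z+\beta|\le\frac12$ on $\Delta$. Thus $z\mapsto z+V(z,u)/\beta$ has Lipschitz constant at most $\frac12$ on $\Delta$. It maps the disc $\{|z-z_0|\le2\varepsilon\}\subset\Delta$ into itself, so $V(\cdot,u)$ has a zero $\zeta=\zeta(u)$ in $\Delta$. The bound on $V_z$ also gives
$$|V(z,u)|\ge\tfrac12|z-\zeta|\qquad(z\in\Delta). \tag{6}$$
In particular $\zeta$ is the only zero in $\Delta$, and it is simple. By (5), $|V|>\varepsilon$ at the points of $\{|z|\le1+\varepsilon\}$ outside $\Delta$.

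One of the circles $|z|=1+\varepsilon/2$ and $|z|=1+\varepsilon$ has distance at least $\varepsilon/4$ from $\zeta$. On that circle $|V|\ge\varepsilon/8$. If $\zeta$ lies outside it, then again $\varphi_k(u)=O(e^{-\eta k})$. If $\zeta$ lies inside it, the residue theorem gives
$$\varphi_k(u)=g(u)\,\zeta(u)^{-k}+O(e^{-\eta k}),\qquad g(u)=-\frac{U(\zeta,u)}{\zeta\, V_z(\zeta,u)}=O(1). \tag{7}$$

*Step 3: proof of part 1.* By Lemma 2.4, for $|s|\le\gamma/2$,
$$|V(1,e^s)|\le|s|\,\mathbb E_*\,Ye^{|s|Y}\le C|s|p^m .$$
So for $|s|$ below a small constant, Step 2 applies with $z_0=1$. By (6), $|\zeta(e^s)-1|\le C|s|p^m<\varepsilon/2$, and (7) holds.

Set $\psi(s)=-\log\zeta(e^s)$ and $a(s)=g(e^s)$. Since the zero is unique and simple, these functions are analytic, and they are real for real $s$. We have $|\psi(s)|\le C|s|p^m$. From $\varphi_k(1)=1$ we get $a(0)=1$, and Cauchy's estimates give $|a(s)-1|\le C|s|$ on a smaller disc. Choose $\delta$ so small that $|\psi|\le\eta/2$ and $|a-1|\le\frac12$ on $|s|\le3\delta$. Then (7) gives (3).

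*Step 4: proof of parts 2 and 3.* Let $u=e^{x+i\theta}$. If Step 2 gave $\varphi_k(u)=O(e^{-\eta k})$, take $g=0$ and $\xi=\frac12$. Otherwise take $g=g(u)$ and $\xi=\zeta(e^x)/\zeta(u)$. Both zeros lie in $\Delta$, so $|\xi|\ge\frac13$. It remains to bound $|\xi|$ from above in this second case.

Write $\zeta(u)=|\zeta|e^{i\omega}$. Taking real parts in $V(\zeta(u),u)=0$ gives
$$-V(|\zeta|,e^x)=\tfrac12\,\mathbb E_*\Big[|\zeta|^\tau e^{xY}\,\big|1-e^{i(\tau\omega+Y\theta)}\big|^2\Big]. \tag{8}$$
On $[1-\rho,1+\rho]$ the function $-V(\cdot,e^x)$ is strictly increasing, has derivative at most $C$, and vanishes at $\zeta(e^x)$. Hence $|\zeta|\ge\zeta(e^x)$, and the right side of (8) is at most $C(|\zeta|-\zeta(e^x))$. Since $\zeta(e^x)\ge e^{-Cp^m}$ and $mp^m\le C$, we also have $|\zeta|^k\ge c$ for $0\le k\le m+r$.

In (8) we keep only the following words between two renewals. Each has probability at least $cp^m$.

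| word | phase $\tau\omega+Y\theta$ |
|---|---|
| $1$ | $y_1=\omega$ |
| $0^m1^r$ | $y_2=(m+r)\omega+\theta$ |
| $0^{m-1}1^r$, if $m\ge2$ | $y_3=(m+r-1)\omega$ |

We have $\theta=y_2-y_3-y_1$ if $m\ge2$, and $\theta=y_2-(r+1)y_1$ if $m=1$. The function $y\mapsto|1-e^{iy}|$ is even and subadditive. So one of the phases satisfies $|1-e^{iy_j}|\ge c|\theta|$, and the right side of (8) is at least $cp^m\theta^2$. Therefore $|\zeta|/\zeta(e^x)\ge1+cp^m\theta^2$, which proves part 2.

For small $\theta$ this bound reads $\operatorname{Re}\psi(x+i\theta)-\psi(x)\le-cp^m\theta^2$. Dividing by $\theta^2$ and letting $\theta\to0$ proves part 3. ∎

By part 1 and Cauchy's estimates,
$$|\psi'(s)|+|\psi''(s)|+|\psi'''(s)|\le Cp^m\qquad(|s|\le2\delta). \tag{9}$$
The left side of (3) is bounded, and hence so is its derivative at $s=0$. Thus
$$\mathbb ED_n=n\psi'(0)+O(1). \tag{10}$$

## 3 Two formulae for distributions of runs

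We first estimate the exponentially tilted probabilities. For a positive chain and $x\in[-\delta,\delta]$, set
$$\nu=np^m,\qquad P_x(t)=P(D_n=t)\,e^{xt-n\psi(x)} .$$
Then $\chi_n(\theta)=\sum_tP_x(t)e^{it\theta}$.

**Lemma 3.1.** Let the chain be positive and let $x\in[-\delta,\delta]$.

1. For $v>0$,
$$\sum_{t:\ |t-n\psi'(x)|\ge v}P_x(t)\le C\exp\big(-c\min\{v,\ v^2/\nu\}\big).$$
2. If $\nu$ exceeds a sufficiently large constant and $|t-n\psi'(x)|\le1$, then $P_x(t)\ge c/\sqrt\nu$.

Proof) For real $|y|\le\delta$, (3) and (9) give
$$\sum_tP_x(t)e^{y(t-n\psi'(x))}\le C\exp\big(n[\psi(x+y)-\psi(x)-y\psi'(x)]\big)\le Ce^{C\nu y^2}.$$
Markov's inequality with $y=\pm\min\{\delta,\ v/(2C\nu)\}$ proves part 1.

For part 2 we use $2\pi P_x(t)=\int_{-\pi}^{\pi}\chi_n(\theta)e^{-it\theta}d\theta$. By (4) and $n\ge\nu$, the range $|\theta|>\nu^{-2/5}$ contributes $O(\exp(-c\nu^{1/5}))$. For $|\theta|\le\nu^{-2/5}$, (3), (9) and Taylor's formula give
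$$\chi_n(\theta)e^{-it\theta}=a(x)\,e^{-n\psi''(x)\theta^2/2}\big(1+O(\nu^{-1/5})\big).$$
Here $a(x)\ge\frac12$ and $n\psi''(x)\le C\nu$. For large $\nu$, the integral over this range therefore has real part at least $c/\sqrt\nu$. ∎

We now define the objects that appear in the formulae.

**Definition 3.2.** With $Q$ as in (2), let
$$Q_0=Q,\qquad Q_{j+1}(z^2,u)=Q_j(z,u)\,Q_j(-z,u).$$
For a positive chain, positive integers $K$ and $B$, and $x\in[-\delta,\delta]$, set $N=KB$. Let $T$ be any integer with
$$K\sqrt{B(B+\nu)}\le T\le2K\sqrt{B(B+\nu)} .$$
Set $\theta_j=2\pi j/T$ and $u_j=e^{x+i\theta_j}$, and let
$$J=\big\{j\in\mathbb Z:\ -T/2<j\le T/2,\ \ |j|\le K^2B,\ \ |\varphi_N(u_j)|\ge2^{-B}\varphi_N(u_0)\big\},$$
$$S_x(t)=\frac1T\sum_{j\in J}u_j^{-t}\,\varphi_N(u_j)\left(\frac{\varphi_{N+1}(u_j)}{\varphi_N(u_j)}\right)^{n-N}. \tag{11}$$

The sum (11) has at most $2K^2B+1$ terms.

**Theorem 3.3 (main theorem).** Let $X_1,X_2,\dots$ be a homogeneous Markov chain of order $r$ on $\mathcal A$, and let $f$ be a score.

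1. For all $n\ge1$ and $t\ge0$,
$$P(D_n=t)=[z^nu^t]\ R(z,u)\prod_{j=0}^{\lfloor\log_2n\rfloor}Q_j\big(-z^{2^j},u\big). \tag{12}$$

Suppose in addition that the chain is positive. Let $K$ be a sufficiently large integer, depending only on the chain. Then the following hold whenever $B\ge\log_2n$ and $n\ge KB$.

2. For every $t$,
$$P(D_n=t)=\begin{cases}S_0(t)+O(2^{-B})&\text{if }|t-n\psi'(0)|\le T/2,\\ O(2^{-B})&\text{if }|t-n\psi'(0)|\ge T/4.\end{cases}$$
3. There are constants $c_1,C_1>0$ with the following property. If $\mathbb ED_n\ge C_1$ and $|t-\mathbb ED_n|\le c_1\mathbb ED_n$, then $n\psi'(x)=t$ has a solution $x_*\in[-\delta/2,\delta/2]$. For every $x\in[-\delta,\delta]$ with $|n\psi'(x)-t|\le1$,
$$S_x(t)=P(D_n=t)\,\big(1+O(2^{-B}\sqrt n)\big).$$

All constants are independent of $f,n,t$ and $B$. Parts 2 and 3 remain true if any indices with $|\varphi_N(u_j)|\le2^{1-B}\varphi_N(u_0)$ are removed from $J$.

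Proof) Let $k=\lfloor\log_2n\rfloor+1$. By induction,
$$Q(z,u)\prod_{j<k}Q_j(-z^{2^j},u)=Q_k(z^{2^k},u).$$
The right side equals $1$ modulo $z^{n+1}$, because $Q_k(0,u)=1$ and $2^k>n$. Part 1 now follows from Lemma 2.3.

For the other parts, we take $K\ge2$ so large that the errors $O(e^{-cN})$ below are at most $2^{-3B-2}$. We have $T/4\ge KB/4$ and $(T/4)^2/\nu\ge K^2B/16$. For large $K$, Lemma 3.1 therefore gives
$$\sum_{t:\ |t-n\psi'(x)|\ge T/4}P_x(t)=O(2^{-B}). \tag{13}$$
We claim that for $x\in[-\delta,\delta]$,
$$P_x(t)=e^{xt-n\psi(x)}S_x(t)+O(2^{-B})\qquad\text{if }|t-n\psi'(x)|\le T/2. \tag{14}$$

By the orthogonality of the roots of unity and (13),
$$\frac1T\sum_{-T/2<j\le T/2}e^{-it\theta_j}\chi_n(\theta_j)=\sum_{l\in\mathbb Z}P_x(t+lT)=P_x(t)+O(2^{-B}). \tag{15}$$
Fix $j$. Write $\chi_k=\chi_k(\theta_j)$, and let $\xi$ be as in (4). Since $|\xi|\le1$ and $n\ge N$,
$$\chi_n=\chi_N\,\xi^{n-N}+O(e^{-cN}),\qquad\chi_{N+1}=\chi_N\,\xi+O(e^{-cN}). \tag{16}$$
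By (3), $\frac14\le\chi_N(0)\le2$. There are three cases.

(a) Suppose that $|j|>K^2B$. Then $T>2K^2B$, which forces $\nu\ge B$. Hence $T^2\le8K^2B\nu$ and $\nu\theta_j^2\ge K^2B$. By (4), $\chi_n=O(2^{-B})$ for large $K$.

(b) Suppose that $|j|\le K^2B$ and that $j$ is not used in (11). Then $|\chi_N|\le2^{2-B}$. By (16), $\chi_n=O(2^{-B})$.

(c) Suppose that $j$ is used in (11). Then $|\chi_N|\ge2^{-B-2}$. By (16), the ratio $\hat\xi=\chi_{N+1}/\chi_N$ satisfies $|\hat\xi-\xi|\le2^{-2B}\le2^{-B}/n$. Therefore
$$|\hat\xi^{\,n-N}-\xi^{n-N}|\le n\,|\hat\xi-\xi|\,(1+1/n)^n=O(2^{-B}).$$
Since $|\chi_N|\le C$, (16) gives $\chi_n=\chi_N\hat\xi^{\,n-N}+O(2^{-B})$. The quantity $e^{-it\theta_j}\chi_N\hat\xi^{\,n-N}$ is $e^{xt-n\psi(x)}$ times the $j$th summand of (11).

Substituting the three cases in (15) proves (14). Part 2 is the case $x=0$ of (13) and (14).

Proof of part 3. Given $c_1$, take $C_1$ so large that the error in (10) is at most $c_1C_1$. By Lemma 2.4,
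$$|t-n\psi'(0)|\le2c_1\mathbb ED_n\le2c_1p^{-r}\nu,\qquad \nu\ge p^rC_1 .$$
We have $n\psi''\ge c\nu$ on $[-\delta,\delta]$. So for small $c_1$ the solution $x_*$ exists, and
$$|x_*|\le Cc_1\le\delta/2. \tag{17}$$
Let $|n\psi'(x)-t|\le1$. For large $C_1$, Lemma 3.1 gives $P_x(t)\ge c/\sqrt\nu\ge c/\sqrt n$. Dividing (14) by $P_x(t)$ proves part 3. ∎

**Remark 3.4.** For i.i.d. binary trials with $q=1-p$, the matrices in (2) may be replaced by the scalars $W_0=p$ and $W'=q$. Then $R=A$ and $Q=1-qzA$. For thresholds $m_1<\dots<m_h$ this gives
$$\varphi_n(u)=\frac1q\,[z^{n+1}]\ \frac{1-pz}{1-z-qz(u-1)\sum_iu^{i-1}(pz)^{m_i}} .$$
The multinomial expansion of this fraction is the $h$-fold sum of [21]. In the i.i.d. case one may thus insert that sum in (11), where it is needed only at the sample sizes $N$ and $N+1$.

## 4 Algorithms and complexity

The chain is fixed. It is called *rational* if its initial and transition probabilities are rational. The score is given as a table, and the algorithms read only the entries they need.

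We use three known facts.

- Integers of $k$ bits can be multiplied and divided in $O(k\log k)$ bit operations [11, 12].
- Polynomials of degree $k$ can be multiplied in $\tilde O(k)$ arithmetic operations. Kronecker substitution reduces products in several variables to this case, and reduces products of integer polynomials to products of integers [11, Chapter 8].
- The number $\pi$ and the elementary functions can be evaluated to $k$ bits in $\tilde O(k)$ bit operations [7].

Algorithm A evaluates (12) one factor at a time, by the iteration of [5]. The coefficients of $R$ and $Q$ up to $z^n$ may have of order $n$ bits, which is too long for our bound, so we first rescale $z$.

Let $\lambda=p$ if $p>0$, and let $\lambda=1$ otherwise. By (1), the matrices $(W_0/\lambda)^\ell$ take at most $r+2$ values. For a rational chain there is therefore an integer $\kappa\ge1$, independent of $f$, such that $\kappa R(z/\lambda,u)$ and $\kappa Q(z/\lambda,u)$ have integer coefficients. For other chains set $\kappa=1$. For $\epsilon\in\{0,1\}$ write
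$$\Lambda_\epsilon\Big(\sum_i c_iz^i\Big)=\sum_ic_{2i+\epsilon}z^i .$$

**Algorithm A**

1. Set $k=n$, $\bar R=\kappa R(z/\lambda,u)$ and $\bar Q=\kappa Q(z/\lambda,u)$, modulo $z^{n+1}$ and $u^{t+1}$.
2. While $k>0$, replace $(\bar R,\bar Q,k)$ by
$$\Big(\Lambda_{k\bmod2}\big(\bar R(z,u)\bar Q(-z,u)\big),\ \ \Lambda_0\big(\bar Q(z,u)\bar Q(-z,u)\big),\ \ \lfloor k/2\rfloor\Big),$$
and then reduce modulo $z^{k+1}$ and $u^{t+1}$.
3. Output the coefficients of $\lambda^n\bar R(0,u)/\bar Q(0,0)$.

For a rational chain, the output is written as a list of numerators over $v_0^n$, where $v_0$ is a common denominator of the entries of the matrices $W_a$.

**Theorem 4.1.** Let $n\ge2$ and $1\le t\le n$. For every score, Algorithm A computes $P(D_n=s)$ exactly for all $s=0,\dots,t$.

1. If $f\le h$, it uses $\tilde O(n\min\{h,t\})$ arithmetic operations.
2. For a rational chain, it uses $O(nt\log^3n)$ bit operations.

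Proof) Multiplying the numerator and denominator of $\bar R/\bar Q$ by $\bar Q(-z,u)$ makes the denominator even in $z$. So step 2 does not change $[z^k]\bar R/\bar Q$ modulo $u^{t+1}$. By Lemma 2.3 the initial value is $\lambda^{-n}\varphi_n(u)$. After $j$ rounds, $\bar Q(0,u)$ is the constant $\kappa^{2^j}$. Hence the output is correct.

If the loop has not ended after $j$ rounds, then $k+1\le2n/2^j$. The degrees in $u$ are at most $\min\{2^jdh,\ t\}$. Each polynomial thus has $O(n\min\{h,t\})$ coefficients. Step 1 consists of a bounded number of sums and products of polynomials of this size, and there are $O(\log n)$ rounds. This proves part 1.

For part 2, let $\|\cdot\|$ be the sum of the absolute values of the coefficients. The entries of $A(z/\lambda,u)$ modulo $z^{n+1}$ have norm at most $Cn$. So $\|\bar R\|,\|\bar Q\|\le(Cn)^d$ in step 1. The norm is submultiplicative, and it does not increase under $\Lambda_\epsilon$ or truncation. After $j$ rounds both norms are therefore at most $(Cn)^{d2^j}$.

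The next round involves $O(nt/2^j)$ integer coefficients, each of $O(2^j\log n)$ bits. By Kronecker substitution it reduces to a bounded number of products of integers of $O(nt\log n)$ bits. The same holds for step 1 after clearing denominators. Each round thus costs $O(nt\log^2n)$ bit operations. Step 3 takes $O(t+\log n)$ multiplications and divisions of integers of $O(n\log n)$ bits. The total is $O(nt\log^3n)$. ∎

**Remark 4.2.** For the statistics (v) with a fixed number of thresholds, part 1 gives the whole distribution in $\tilde O(n)$ arithmetic operations, however large the thresholds are. For arbitrary thresholds, part 2 gives it in $\tilde O(n^2)$ bit operations.

Algorithm B evaluates (11) for a positive rational chain. Below, $C_0$ is a sufficiently large integer constant.

**Algorithm B**

1. Set $B=b+\lceil\log_2n\rceil+C_0$ and $N=KB$. If $n<N$, use Algorithm A and stop.
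2. Compute $\varphi_N$ and $\varphi_{N+1}$ by Algorithm A, and choose $T$.
3. For an absolute error, set $x=0$ and compute $t_0$ with $|t_0-n\psi'(0)|\le1$. If $|t-t_0|>T/3$, output $0$ and stop. For a relative error, compute instead $x\in[-\delta,\delta]$ with $|n\psi'(x)-t|\le1$.
4. Evaluate $\varphi_N(u_j)$ and $\varphi_{N+1}(u_j)$ for $|j|\le K^2B$.
5. Output $S_x(t)$ as a floating-point number.

**Theorem 4.3.** Let the chain be positive and rational. There are constants $c_2,C_2>0$ such that, for every score, $b\ge1$ and $0\le t\le n$, each of the following can be computed deterministically in $\tilde O((b+\log n)^2)$ bit operations.

1. $P(D_n=t)$ and $P(D_n\le t)$, with absolute error at most $2^{-b}$.
2. $P(D_n=t)$ with relative error at most $2^{-b}$, provided that $\mathbb ED_n\ge C_2$ and $|t-\mathbb ED_n|\le c_2\mathbb ED_n$.

Only the values $f(\ell)$ with $\ell=O(b+\log n)$ are read.

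Proof) By Theorem 4.1, the calls of Algorithm A cost $\tilde O(B^2)$, and they read $f(\ell)$ only for $\ell\le N+1$. If $m\le N$, then $\nu$ is a rational number of $O(B)$ bits, from which we find $T$. If $m>N$, then $\nu\le np^N\le1$ for large $K$, and $T=2KB$ is admissible.

*Step 3.* By (3),
$$\log\frac{\varphi_{N+1}(e^s)}{\varphi_N(e^s)}=\psi(s)+O(e^{-cN})\qquad(|s|\le3\delta).$$
By Cauchy's estimates, the first two derivatives of the two sides also differ by $O(e^{-cN})$ on $[-\delta,\delta]$. The derivatives of the left side are rational expressions in $e^s$ and in the values at $e^s$ of the two polynomials and their derivatives. For real $s$ these values are at most $2^{O(B)}$, and the denominators are at least $2^{-O(B)}$. So Horner's rule with $O(B)$ bits gives $\psi'$ and $\psi''$ at any point of $[-\delta,\delta]$ with error $O(2^{-3B})$, at cost $\tilde O(B^2)$. This provides $t_0$.

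For part 2, take $c_2\le c_1$ small and then $C_2\ge C_1$ large. The proof of (17) gives $|x_*|\le Cc_2$ and $\nu\ge1$. Apply Newton's method to $H(x)=(n\psi'(x)-t)/\nu$, starting from $0$. On $[-\delta,\delta]$ we have $c\le H'\le C$ and $|H''|\le C$. The values of $H$ and $H'$ are available with error $O(2^{-2B})$. So the distances $e_i$ from the computed iterates to $x_*$ satisfy
$$e_0\le Cc_2,\qquad e_{i+1}\le C\,(e_i^2+2^{-2B}).$$
For small $c_2$ and large $C_0$, the iterates stay in $[-\delta,\delta]$, and $e_i=O(2^{-2B})$ after $O(\log B)$ iterations. Then $|n\psi'(x)-t|\le Cn2^{-2B}\le1$.

*Step 4.* We use Bluestein's identity $2jk=j^2+k^2-(j-k)^2$ [4]. It gives
$$\varphi_N(u_j)=e^{i\pi j^2/T}\sum_{k=0}^N\Big(P(D_N=k)\,e^{xk+i\pi k^2/T}\Big)\,e^{-i\pi(j-k)^2/T}.$$
This is a convolution of length $O(B)$ whose entries have modulus at most $2^{O(B)}$. Round the entries to $O(B)$ binary places and apply Kronecker substitution. For any constant $C'$, this gives all the values with error $2^{-C'B}$ at cost $\tilde O(B^2)$. The same applies to $\varphi_{N+1}$.

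Since $\varphi_N(u_0)\ge e^{-\delta N}$, this precision suffices to select $J$, up to indices whose removal is allowed in Theorem 3.3.

*Step 5.* For $j\in J$, case (c) in the proof of Theorem 3.3 and the lower bound on $|\xi|$ in (4) give $|\hat\xi|\ge c$. So $\varphi_N(u_j)$ and $\varphi_{N+1}(u_j)$ have modulus between $2^{-O(B)}$ and $2^{O(B)}$. The $j$th summand of (11) is
$$\exp\Big(-t(x+i\theta_j)+\log\varphi_N(u_j)+(n-N)\log\frac{\varphi_{N+1}(u_j)}{\varphi_N(u_j)}\Big),$$
for any branches of the logarithms. As $t\le n\le2^B$, working with $O(B)$ bits gives the exponent with error $O(2^{-B})$. Reducing its real part modulo $\log2$ and its imaginary part modulo $2\pi$ gives the summand with relative error $O(2^{-B})$. The cost is $\tilde O(B)$ for each of the $O(B)$ summands.

By case (c), each summand has modulus at most $Ce^{n\psi(x)-xt}$. Since $|J|\le T$, the rounding error in $S_x(t)$ is $O(2^{-B}e^{n\psi(x)-xt})$. This is of the same order as the error already allowed in (14). The output therefore has absolute error $O(2^{-B})$ in part 1 and relative error $O(2^{-B}\sqrt n)$ in part 2. Both are at most $2^{-b}$ for large $C_0$.

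Finally, for $P(D_n\le t)$, sum $S_0(s)$ over the integers $s\in[0,t]$ with $|s-t_0|\le T/3$. This replaces $u_j^{-t}$ in (11) by a geometric sum, which is evaluated in closed form at cost $\tilde O(B)$. The total error is $O((n+1)2^{-B})$, which is again at most $2^{-b}$. ∎

## 5 Lower bounds

We show that the bit complexity in Theorem 4.1 is optimal up to the factor $\log^3n$, and that part 2 of Theorem 4.3 cannot hold for all $t$. We do not know whether the exponent $2$ in Theorem 4.3 is optimal.

**Proposition 5.1.** Let $X_1,X_2,\dots$ be fair coin tosses.

1. For $1\le t\le n$, the integers $2^nP(G_{n,2}=s)$ with $0\le s\le t$ have $\Omega(nt)$ binary digits in total.
2. Let $n=3t-2$. A deterministic algorithm that approximates $P(D_n=t)$ with relative error at most $\frac12$ for every statistic of type (v) must read at least $t$ values of $f$ in the worst case.

Proof) Let $s\le n/6$. Consider the words $(001)^sw$ of length $n$, where $w$ consists of blocks $01$ and $11$, followed by one letter $1$ if $n-3s$ is odd. There are at least $2^{\lfloor n/4\rfloor}$ such words, and each has $G_{n,2}=s$. This proves part 1.

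For part 2, take $m_i=3i-1$ for $1\le i\le t$, so that $f(\ell)\le(\ell+1)/3$. The run lengths of a word of length $n$ satisfy $\sum(\ell+1)\le n+1=3t-1$. Hence $P(D_n=t)=0$, and the algorithm must output $0$.

Lowering one threshold $m_i$ to $3i-2$ changes only the value $f(3i-2)$. After this change, the word $0^{3i-2}\,1\,0^{3(t-i)-1}$ has length $n$ and score $t$ if $i<t$, and the word $0^n$ has score $t$ if $i=t$. The probability is then positive, so the output must be nonzero. On the original score the algorithm must therefore read $f(3i-2)$ for every $i\le t$. ∎
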